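\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{Replayed Feedback in Adversarial Bandits with Unknown Delay: Multiple Play Can Be Easier than Single Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies adversarial bandits in which the learner plays $k$ of $K$ arms per round against an adaptive adversary. Each feedback report names the action that produced it but not the round, and at most $C$ of the $T$ reports are late. With time stamps, the minimax regret would be $\sqrt{KT}+C$. Without them, it is shown to be $\sqrt{KT}+\min\{C\sqrt K,\sqrt{CT}\}$ for single play. For multiple play it is $\sqrt{KT}+\min\{C\sqrt K,C^{2/3}T^{1/3}\}$, provided that every arm lies in more than $C$ actions. The lower and upper bounds match within a factor $O(k\ln^4T)$. Thus a few long delays cannot be skipped without time stamps, and playing more arms per round can lower the regret by a power of $T$.
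\end{abstract}

\section{Introduction}
In the adversarial multi-armed bandit (MAB) with multiple play, a learner repeatedly selects $k$ of $K$ arms and competes with the best fixed selection \cite{auer,uchiya}. Odeyomi \cite{odeyomi} combined this game with the unknown delays of Li, Chen and Giannakis \cite{li}. The $k$ losses of a round travel together, and when they arrive the learner sees which action produced them but not when. The regret bound stated in \cite{odeyomi} is $O(\sqrt{\bar dk(T+D)K(1+\ln K)})$, where $\bar d$ is the largest delay and $D$ is the total delay. It is $\sqrt k$ times the single play bound of \cite{li}.

One report delayed by $T/2$ rounds already makes this bound vacuous. Much more is possible when reports carry time stamps. The learner can then skip the late reports, so that each costs $O(k)$ however late it is. This paper asks how close to that guarantee the result of \cite{odeyomi} can be brought when the delays are chosen by an adversary who watches the learner.

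Channel hopping, which is one of the applications in \cite{odeyomi}, shows the difficulty. An attacker who cannot forge acknowledgements can still store a few. When the same channels are used again, it passes on an old acknowledgement and keeps the new one, and the transmitter notices no delay. Multiple play offers a partial defence. A channel can be tested inside a subset of channels for which no acknowledgement is outstanding, and any answer must then be fresh.

The contributions of this paper are: (i) lower bounds for every $k\le K/2$, obtained from such replays; (ii) an algorithm that matches them for single play, and for multiple play when there are enough actions; and (iii) a resulting separation of single play from multiple play. For example, if $K=T^{1/3}$ and at most $C=K^2/4$ reports are late, then up to logarithms the minimax regret is
\begin{equation}\label{example}
T^{5/6}\ \text{ for }k=1,\qquad T^{7/9}\ \text{ for }k=3,\qquad T^{2/3}\ \text{ for either, given time stamps.}
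\end{equation}
Regret here is summed over the played arms and is not divided by $k$.

\subsection{Related work}
With time stamps and an oblivious adversary, the single play regret is $O(\sqrt{KT}+\min_S(|S|+\sqrt{D_{\bar S}\ln K}))$, where $D_{\bar S}$ is the total delay outside a set $S$ of skipped rounds \cite{thune,zimmert}. For multiple play, \cite{hoeven} obtains the leading terms $\sqrt{kKT}+k\sqrt D$ up to logarithms. The lower bounds in \cite{cesa19,masoudian,hoeven} hold even with time stamps, so for $C$ late reports they cannot exceed $O(\sqrt{kKT}\ln T+kC)$. Delays that depend on the arm are treated in \cite{armdep}, and adaptively chosen delays with stochastic losses and time stamps in \cite{schlisselberg}. In composite anonymous feedback \cite{cesa18} the action is hidden as well.

A replayed report can also be viewed as a corruption chosen after the action. For adversarial linear bandits in dimension $K$, such corruptions cost $\tilde O(KC)$ \cite{liu} (see also \cite{di}), and this order is optimal for general corruptions \cite{bogunovic}. The results below show that replays cost only $\tilde O(C\sqrt{kK})$. To our knowledge, no earlier work determines their cost or shows that multiple play reduces it.

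Several ingredients are borrowed. Random signs held constant on blocks are standard in delay lower bounds \cite{weinberger,cesa19}. The regularizer is the one in \cite{bubeck,hoeven}. Enlarging the denominator of a delayed loss estimate appears in \cite{jin}, and paying for bias with a negative regret term appears in \cite{lee,liu}. Lemma 3 uses the Rademacher--Menshov chaining argument and is close in spirit to trading on the variation of a price path \cite{vovk}. Certifying freshness by an unused label is the nonce of authentication protocols \cite{needham}.

\section{Problem setting}
\subsection{Multiple Play without Delay}
Throughout, $2\le 2k\le K\le T$. An action is a $k$-element subset $a$ of $\{1,\dots,K\}$. In round $t$ the adversary chooses a loss vector $\vec l_t$, possibly depending on the past. Without seeing it, the learner draws an action $a_t$ and pays $l_t(a_t)=\sum_{i\in a_t}l_t(i)$. Performance is measured by the pseudo-regret
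\begin{equation*}
Reg_T=\max_a\ \E\sum_{t=1}^T\big(l_t(a_t)-l_t(a)\big).
\end{equation*}
The regret in \cite{odeyomi} is normalized by $k$. We use two published facts. First, even with immediate feedback, every learner has worst-case regret at least $c_0\sqrt{KT}$ for an absolute constant $c_0>0$ \cite{auer,uchiya}. Second, for any $\vec p\in[0,1]^K$ with sum $k$, the Depround algorithm \cite{gandhi} draws an action that contains each arm $i$ with probability $p(i)$.

\subsection{Multiple Play with Unknown Delay}
Round $t$ creates the \emph{report} $(a_t,(l_t(i))_{i\in a_t})$, which is \emph{pending} until it is delivered. At the end of each round, having seen the action, the adversary delivers any subset of the pending reports as an unordered multiset. All reports are delivered by the end of round $T$. A report is \emph{late} if it is not delivered in the round that created it.

\textbf{Assumption 1}: $0\le l_t(i)\le1$ for all $t$ and $i$.

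\textbf{Assumption 2}: On every run at most $C$ reports are late, where the integer $1\le C\le T$ is known to the learner.

Let $R$ be the minimax value of $Reg_T$ under these assumptions. Let $R^{\rm st}$ be the same value when each report also states its round.

\section{Proposed Adversary}
We first describe a virtual game that delays far more than $C$ reports. We then show that its feedback can be reproduced within the budget while the losses of any one chosen arm are kept intact. This suffices, because regret is measured against a single comparator.

Let $F=K-k+1$. Arms $1,\dots,F$ are \emph{free}, and the other $k-1$ arms always have loss $0$. The \emph{standard} action $A_j$ consists of these $k-1$ arms and the free arm $j$. Every other action contains at least two free arms. If $k=1$, all actions are standard.

Assume $C\ge3F$, fix an integer $1\le M\le\min\{F,T/(4C)\}$, and put
\begin{equation*}
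m=\lfloor C/(3F)\rfloor,\qquad L=\lceil mF/2\rceil,\qquad \alpha=MC/T.
\end{equation*}
Then $C/6\le mF\le C/3$, $C/12\le L\le C/3$ and $\alpha\le1/4$.

\subsection{The virtual game}
Fix signs $\sigma_b(j)\in\{-1,1\}$ for $b\le M$ and $j\le F$. Each round has an independent hidden coin that shows heads with probability $\alpha$. A round is \emph{live} if its coin shows heads and the construction has not halted. The live rounds are divided into consecutive blocks of $L$. The construction halts once $M$ blocks are complete, or once nonstandard actions have been played in $mF$ live rounds.

In a round that is not live, all free arms have loss $1/2$ and the report is delivered at once.

In a live round of block $b$, a free arm $j$ is \emph{open} if $A_j$ was played in fewer than $m$ earlier live rounds of that block. An open arm $j$ has loss $(1-\sigma_b(j))/2$, and the other free arms have loss $1/2$. The adversary keeps one first-in first-out queue for each free arm and acts as follows.
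\begin{itemize}
\item If $A_j$ is played and $j$ is open, the report joins queue $j$. The head of that queue is delivered if it comes from an earlier block. Otherwise nothing is delivered.
\item If $A_j$ is played and $j$ is not open, the report is delivered at once.
\item If a nonstandard action is played, the report is withheld.
\end{itemize}
Whatever remains is delivered at the end of round $T$, after the last decision.

\subsection{Mapping from virtual to real game}
\textbf{Lemma 1}: For every choice of signs and every free arm $i$, there is an adversary satisfying Assumptions 1 and 2 with the following properties. For the same coins and the same random bits of the learner:
(i) the learner plays the same actions as in the virtual game;
(ii) the losses of $A_i$, and all losses in rounds that are not live, are those of the virtual game;
(iii) the learner's total loss on standard actions is at least what it is in the virtual game.

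\textbf{Proof}: The adversary simulates the virtual game and departs from it only for open arms $j\ne i$ in live rounds. There are two cases, and it knows which one applies before the learner acts.

If the head of the simulated queue $j$ comes from an earlier block, the loss of arm $j$ is set to the value written in that report. If $A_j$ is played, the real report is delivered at once. It is identical to the report delivered in the virtual game.

Otherwise the loss of arm $j$ is set to $1$. If $A_j$ is played, the real report is withheld until the end, so neither game delivers anything.

The feedback before the last decision is therefore the same in both games. This gives (i) and (ii).

Let $\nu_j$ be the number of plays of $A_j$ in the second case. The simulated queue $j$ grows by one at each such play and otherwise keeps its length, so its final length is $\nu_j$. Whenever it grows, it holds only reports of the current block. Hence $\nu_j\le m$. Over the plays of $A_j$ with $j$ open, the virtual loss is the sum of the values delivered from the queue and the $\nu_j$ values left in it. The real loss is the sum of the same delivered values plus $\nu_j$. This proves (iii).

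At most $mM$ reports of $A_i$ are late, at most $m$ of each other standard action, and at most $mF$ of nonstandard actions. The total is at most $3mF\le C$. \done

\textbf{Lemma 2}: With $C$ and $M$ as above,
\begin{equation*}
R\ge\frac{C\sqrt M}{8000}\quad\text{if }k=1,\qquad
R\ge\min\Big\{\frac{C\sqrt M}{8000},\frac{T}{96M}\Big\}\quad\text{if }k\ge2.
\end{equation*}

\textbf{Proof}: Fix a learner and run the virtual game with independent uniform signs. Let $Y$ be its loss on standard actions. Let $N_1$ and $N_0$ count its nonstandard actions in live and in other rounds, respectively. Let $\tau_b(j)\le L$ be the number of live rounds of block $b$ in which $j$ is open, and put
\begin{equation*}
Z_j=\sum_{b=1}^M\sigma_b(j)\tau_b(j),\qquad X_j=\E[Z_j\mid\sigma].
\end{equation*}
The total loss of $A_j$ is $(T-Z_j)/2$.

No report that depends on $\sigma_b$ reaches the learner before its last decision in block $b$. Hence, given the coins and the learner's random bits, the actions and open arms up to the end of block $b$ are functions of $\sigma_1,\dots,\sigma_{b-1}$. So are the numbers $\tau_b(j)$. It follows that $\E X_j=0$ and $\E Y=(T-\E N_0-\E N_1)/2$.

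A nonstandard action costs at least $1$ in a round that is not live. For each $\sigma$, apply Lemma 1 to the arm $i$ that maximizes $X_i$. Averaging over $\sigma$ shows that the learner's worst-case regret is at least
\begin{equation}\label{lb}
\E[Y+N_0]-\frac T2+\frac12\E\max_iX_i
=\frac{\E N_0-\E N_1}{2}+\frac12\E\max_iX_i
\ \ge^{(a)}\ \frac{\E N_1}{4\alpha}+\frac12\E\max_iX_i .
\end{equation}
In (a) we use $\alpha\le1/4$ and $\E N_1\le\alpha\E[N_0+N_1]$, which holds because each coin is independent of the action in its round. Both terms on the right are nonnegative.

If $\Pr(N_1=mF)\ge1/4$, the first term is at least $mF/(16\alpha)\ge T/(96M)$. This case cannot occur for $k=1$.

Suppose instead that $\Pr(N_1=mF)<1/4$. The number of heads has mean $MC\ge6$ and variance at most $MC$. By Chebyshev's inequality, it is below $ML\le MC/3$ with probability at most $3/8$. So all $M$ blocks are completed with probability at least $1/4$. In a complete block at least $F/2$ arms stay open throughout, since $L-1<mF/2$. Hence some arm $j$ has $\sum_b\E\tau_b(j)\ge ML/8$.

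Take another free arm $j'$, and put $W=X_j-X_{j'}$ and $S=\sum_b\sigma_b(j)$. Because $\tau_b$ is independent of the signs of block $b$ and of later blocks, all cross terms vanish in
\begin{equation*}
\E[WS]=\E[(Z_j-Z_{j'})S]=\sum_b\E\tau_b(j)\ge\frac{ML}8,\qquad
\E W^2\le\E(Z_j-Z_{j'})^2\le2ML^2 .
\end{equation*}
Also $\E S^4\le3M^2$. H\"older's inequality gives $(\E[WS])^2\le\E|W|\,(\E W^2)^{1/2}(\E S^4)^{1/2}$, so $\E|W|\ge L\sqrt M/(64\sqrt6)$. Finally, $\E\max_iX_i\ge\E\max\{X_j,X_{j'}\}=\E|W|/2$. The second term of (\ref{lb}) is therefore at least $L\sqrt M/(256\sqrt6)\ge C\sqrt M/8000$. \done

\section{Proposed Algorithm}
Replays change the order in which the losses of an arm are seen, but they preserve the sum, apart from pending reports. They can therefore inflate an importance-weighted estimate only when the importance weight changes. The algorithm splits this weight into a part that moves rarely and a small remainder. Movements of the first part are paid for by a negative term in the regret of the update rule. The remainder is handled by one of three options, called \emph{Drop}, \emph{Trim} and \emph{Probe}.

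The parameters are $\lambda>0$ and $\gamma$. For Drop and Trim, $\gamma=0$. Probe uses $\gamma\in(0,1]$ and requires $C<\binom{K-1}{k-1}$. Put
\begin{equation*}
\beta=k/K,\qquad \Lambda=4+\ln(KT),\qquad J=\lceil\log_2T\rceil,\qquad \kappa=4J\Lambda/\lambda,\qquad \phi(x)=x+\beta\ln x .
\end{equation*}

\subsection{Updating the probabilities}
Let $\mathcal P=\{\vec p\in[1/(KT),1]^K:\sum_ip(i)=k\}$. The Bregman divergence of $x\ln x-\beta\ln x$ is
\begin{equation*}
B(x,y)=x\ln\frac xy-x+y+\beta\Big(\frac xy-1-\ln\frac xy\Big),
\end{equation*}
and for vectors it is summed over the coordinates.

Let $\hat{\vec l}_t\ge0$ be the loss estimates, with $\hat{\vec l}_t=0$ for $t>T$. Each dyadic interval $I\subseteq\{1,\dots,2^J\}$ has a start point $\vec r_I$ and an end point $\vec e_I$. If $|I|=2^j$, then
\begin{equation}\label{tree}
\vec e_I=\arg\min_{\vec p\in\mathcal P}\Big\{\sum_{t\in I}\langle\vec p,\hat{\vec l}_t\rangle+(j+2)\lambda B(\vec p,\vec r_I)\Big\}.
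\end{equation}
The whole interval starts at $\beta\vec1$. If $I_0$ and $I_1$ are the left and right halves of $I$, then $\vec r_{I_0}=\vec r_I$ and $\vec r_{I_1}=\vec e_{I_0}$. Round $t$ uses $\vec p_t=\vec r_{\{t\}}$, which depends only on earlier estimates.

\subsection{Estimating the losses}
If a report naming $a_t$ arrives in round $t$, the learner \emph{accepts} one such report. Otherwise the round is \emph{silent}. Let $z_t(i)$ be the accepted value for arm $i$, with $z_t(i)=0$ if the round is silent or $i\notin a_t$. Let $n_t(i)$ count the silent rounds $s<t$ with $i\in a_s$. The arm index is omitted when one arm is under discussion.

Put $\bar p_1=p_1$. For $t\ge2$, let $\bar p_t$ be the point nearest to $\bar p_{t-1}$ in the interval
\begin{equation}\label{follow}
\{x>0:\ \phi(p_t)\le\phi(x)\le\phi(p_t)+\kappa n_t\}.
\end{equation}
With $\theta_t=1-p_t/\bar p_t\in[0,1)$, the importance weight splits as $1/p_t=1/\bar p_t+\theta_t/p_t$.

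With probability $q_t(i)=\gamma n_t(i)/(kC)$, round $t$ is a \emph{probe of arm $i$}. The learner then plays an action that contains $i$ and has no pending report. Such an action exists because $C<\binom{K-1}{k-1}$, and it can be found by counting plays and deliveries. The probabilities $q_t(i)$ sum to at most $\gamma$ by Lemma 4(i) below. With the remaining probability the round is \emph{ordinary}, and $a_t$ is drawn by Depround from $\vec p_t$. Let $y_t(i)=z_t(i)$ in ordinary rounds and $y_t(i)=0$ in probes.

The \emph{trimmed estimate} with weights $w_t\ge0$ and nondecreasing allowances $c_t\ge0$ is defined as follows. For each level $v>0$, the rounds with $w_t>v$ are divided into groups, and the first units of loss in each group are discarded. For $t$ in a group $G$, the discarded amount is
\begin{equation}\label{discard}
\delta_t(v)=\min\Big\{y_t,\ c_t-\sum_{s\in G,\,s<t}\delta_s(v)\Big\}\ge0 .
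\end{equation}
The estimate in round $t$ is $\int_0^{w_t}(y_t-\delta_t(v))\,dv$, which lies in $[0,w_ty_t]$.

The algorithm uses $\hat l_t=g_t+h_t$. Here $g_t$ is the trimmed estimate with $w_t=1/\bar p_t$ and $c_t=n_t$, whose groups are the maximal intervals of consecutive rounds with $w_t>v$. The term $h_t$ is given in Table I.

\begin{table}[h]
\centering
\caption{Pseudocode for the proposed algorithm}
\begin{tabular}{l}
\hline
\textbf{Parameters}: $\lambda$, $\gamma$, and one of the options Drop, Trim, Probe\\
\textbf{For} $t=1,\dots,T$\\
\quad Step 1: Compute $\vec p_t$ via (\ref{tree}), and $\bar p_t(i)$, $\theta_t(i)$ via (\ref{follow}).\\
\quad Step 2: Probe arm $i$ with probability $q_t(i)$. If no arm is probed, draw $a_t$ by Depround from $\vec p_t$.\\
\quad Step 3: Accept one arriving report that names $a_t$, if there is any.\\
\quad Step 4: For each arm, compute $g_t$ via (\ref{discard}) and set $\hat l_t=g_t+h_t$, where\\
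\qquad Drop: $h_t=0$;\\
\qquad Trim: $h_t$ is the trimmed estimate with $w_t=\theta_t/p_t$, $c_t=C$ and a single group at each level;\\
\qquad Probe: $h_t=\theta_tz_t/q_t$ if this arm was probed, and $h_t=0$ otherwise.\\
\textbf{End}\\
\hline
\end{tabular}
\end{table}

\subsection{Regret analysis}
Put $Q(x,y)=(\phi(x)-\phi(y))\ln(x/y)\ge0$. The variation of arm $i$ is
\begin{equation*}
V(i)=\max\sum_jQ\big(p_{s_j}(i),p_{t_j}(i)\big),
\end{equation*}
where the maximum is over all finite sequences $1\le s_1<t_1\le s_2<t_2\le\dots\le T$.

\textbf{Lemma 3}: Let $\vec u=(1-1/T)\vec 1_a+(\beta/T)\vec1$ for an action $a$. For any nonnegative estimates,
\begin{equation*}
\sum_t\langle\vec p_t-\vec u,\hat{\vec l}_t\rangle\le(J+2)\Lambda k\lambda
+\frac1{2\lambda}\sum_{t,i}\frac{(p_t(i)\hat l_t(i))^2}{p_t(i)+\beta}-\frac1\kappa\sum_iV(i).
\end{equation*}

\textbf{Proof}: Let $U_I$ be the minimum value in (\ref{tree}). Let $|I|=2^j\ge2$ and $\mu=(j+1)\lambda$. For every $\vec p\in\mathcal P$, first-order optimality of $\vec e_{I_0}$ and the definition of $U_{I_1}$ give
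\begin{equation*}
\sum_{t\in I_0}\langle\vec p,\hat{\vec l}_t\rangle+\mu B(\vec p,\vec r_I)\ge U_{I_0}+\mu B(\vec p,\vec e_{I_0}),\qquad
\sum_{t\in I_1}\langle\vec p,\hat{\vec l}_t\rangle+\mu B(\vec p,\vec e_{I_0})\ge U_{I_1}.
\end{equation*}
Adding these at $\vec p=\vec e_I$ yields
\begin{equation}\label{node}
U_I-\lambda B(\vec e_I,\vec r_I)\ge U_{I_0}+U_{I_1}.
\end{equation}
The second derivative $(x+\beta)/x^2$ of the regularizer is decreasing. Hence $B(x,y)\ge(y+\beta)(x-y)^2/(2y^2)$ for $x\le y$. For a leaf $I=\{t\}$, minimizing in each coordinate and using $\hat{\vec l}_t\ge0$ gives
\begin{equation}\label{leaf}
U_I-\lambda B(\vec e_I,\vec r_I)=\langle\vec e_I,\hat{\vec l}_t\rangle+\lambda B(\vec e_I,\vec p_t)
\ge\langle\vec p_t,\hat{\vec l}_t\rangle-\frac1{2\lambda}\sum_i\frac{(p_t(i)\hat l_t(i))^2}{p_t(i)+\beta}.
\end{equation}
We have $\vec u\in\mathcal P$ and $B(\vec u,\beta\vec1)\le k\ln(1/\beta)+\beta K\ln T\le k\Lambda$. So the value at the root is at most $\sum_t\langle\vec u,\hat{\vec l}_t\rangle+(J+2)\Lambda k\lambda$. Summing (\ref{node}) and (\ref{leaf}) over the tree gives the claim with $-\lambda\sum_IB(\vec e_I,\vec r_I)$ as its last term. It remains to show that
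\begin{equation}\label{chain}
V(i)\le4J\Lambda\sum_IB\big(e_I(i),r_I(i)\big).
\end{equation}

Let $x,y\in[1/(KT),1]$ be distinct and $\zeta=\ln(x/y)$, so that $4+|\zeta|\le\Lambda$. We use the elementary inequalities
\begin{equation*}
x\zeta-x+y\ge(\sqrt x-\sqrt y)^2,\qquad e^\zeta-1-\zeta\ge\frac{\zeta^2}{2+|\zeta|},\qquad
\frac{(x-y)\zeta}{(\sqrt x-\sqrt y)^2}=\zeta\coth\frac\zeta4\le4+|\zeta| .
\end{equation*}
For $f(x)=(\sqrt x,\sqrt{\beta/\Lambda}\,\ln x)\in\mathbb R^2$, they imply
\begin{equation}\label{embed}
Q(x,y)/\Lambda\le\|f(x)-f(y)\|^2\le B(x,y).
\end{equation}

Follow the path from the root to the leaf $\{t\}$. It shows that $f(p_t)-f(\beta)$ is the sum of the increments $f(e_{I_0})-f(r_{I_0})$ over the at most $J$ right halves $I_1$ that contain $t$. Hence $f(p_{t_j})-f(p_{s_j})$ is a signed sum of at most $2J$ increments, one for each $I_1$ containing exactly one of $s_j,t_j$. A given $I_1$ does so for at most two indices $j$, because the pair must straddle one of its two boundaries. The Cauchy--Schwarz inequality and (\ref{embed}) now give (\ref{chain}). \done

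For the rest of the analysis, let $x_t(i)=l_t(i)$ if round $t$ is ordinary and $i\in a_t$, and let $x_t(i)=0$ otherwise. This is what $y_t(i)$ would be without delay. Write $\E_t$ for expectation given the past and $\vec l_t$, so that $\E_tx_t\le p_tl_t$.

\textbf{Lemma 4}: The following hold on every run:
\begin{itemize}
\item[(i)] $\sum_in_t(i)\le kC$, \ $\sum_t(y_t(i)-x_t(i))_+\le C$ for each $i$, \ and $\sum_{t,i}(x_t(i)-y_t(i))_+\le2kC$;
\item[(ii)] $\sum_{r=s}^t(y_r-x_r)\le n_t$ for all $s\le t$;
\item[(iii)] $\theta_t(p_t+\beta)\le\kappa n_t$;
\item[(iv)] $\sum_{t\ge2}n_t\big(\ln(\bar p_{t-1}/\bar p_t)\big)_+\le V/\kappa$.
\end{itemize}

\textbf{Proof}: (i) The report of a silent round is late, so at most $C$ rounds are silent. At most $C$ rounds accept a late report, and only these can have $y_t>x_t$. In all remaining rounds $y_t=x_t$.

(ii) Consider only the reports that contain the given arm. Each play of the arm creates one, and removes at least one unless the round is silent. So at most $n_s$ are pending at the start of round $s$. A report accepted in an ordinary round of $[s,t]$ is of one of three kinds. It may come from an ordinary round of $[s,t]$, and these have total value at most $\sum_{r=s}^tx_r$. It may have been pending at the start of round $s$. Or it may be a late report of a probe in $[s,t-1]$. Such a probe was silent, since its action had no other pending report. The last two kinds therefore number at most $n_s+(n_t-n_s)$.

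(iii) By (\ref{follow}), $\kappa n_t\ge(\bar p_t-p_t)+\beta\ln(\bar p_t/p_t)\ge\theta_tp_t+\beta\theta_t$.

(iv) Cut time into pieces that begin at round $1$ and at each round in which $\bar p$ increases. In a piece that begins at $s$, we have $\bar p_s=p_s$ and $\bar p$ is nonincreasing. If its last decrease is in round $t$, then $\kappa n_t=\phi(\bar p_t)-\phi(p_t)\le\phi(p_s)-\phi(p_t)$. The piece contributes at most $n_t\ln(p_s/\bar p_t)\le n_t\ln(p_s/p_t)\le Q(p_s,p_t)/\kappa$. Summing over the pieces gives the claim. \done

\textbf{Lemma 5}: Under each option and for every arm, $\E\sum_t\hat l_t\le\E\sum_tl_t$.

\textbf{Proof}: Both trimmed estimates satisfy $\sum_{s\in G,\,s\le t}(y_s-x_s)\le c_t$ for every group $G$ and every $t\in G$. This is Lemma 4(ii) for $g$, and Lemma 4(i) for $h$ under Trim. Let $t$ be the last round of $G$ with $\delta_t(v)<y_t$. By (\ref{discard}), exactly $c_t$ has been discarded in $G$ up to that round. Hence $\sum_{s\in G}(y_s-\delta_s(v))\le\sum_{s\in G}x_s$, which also holds if there is no such round. Summing over groups and integrating over $v$ shows that the trimmed estimates add up to at most $\sum_tw_tx_t$.

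It follows that $\E\sum_tg_t\le\E\sum_t(1-\theta_t)l_t$, and under Trim that $\E\sum_th_t\le\E\sum_t\theta_tl_t$. The latter bound is trivial under Drop. Under Probe, let $h_t^*=\theta_tl_t/q_t$ if the arm is probed and $h^*_t=0$ otherwise. Then $\E_th_t^*=\theta_tl_t$, including when $q_t=0$, because $\theta_t=0$ in that case by Lemma 4(iii). A probe can accept only its own report. So $h_t=h_t^*$ except in silent probes, where $h_t=0$. \done

\textbf{Lemma 6}: Let $\mathcal E=\kappa kCT$ for Drop, $\mathcal E=\kappa\Lambda KC^2$ for Trim, and $\mathcal E=\kappa kC^2/\gamma$ for Probe. Then
\begin{equation*}
\E\sum_{t,i}\big(x_t(i)-p_t(i)\hat l_t(i)\big)\le(\Lambda+4)kC+\mathcal E+\frac1\kappa\E\sum_iV(i).
\end{equation*}

\textbf{Proof}: Write $x_t-p_t\hat l_t=[(1-\theta_t)x_t-p_tg_t]+[\theta_tx_t-p_th_t]$.

For the first bracket, fix an arm. If the groups at level $v$ are $[s_1,t_1],[s_2,t_2],\dots$, the total discarded at that level is at most $\sum_jn_{t_j}\le n_T+\sum_{j\ge2}n_{s_j}$. A group starts in round $t\ge2$ exactly when $1/\bar p_{t-1}\le v<1/\bar p_t$. Moreover, $v<1/\bar p_t$ implies $v<KT$ and $p_t\le\min\{1,1/v\}$. Therefore
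\begin{align*}
\sum_t\big((1-\theta_t)y_t-p_tg_t\big)&=\sum_tp_t\int_0^{1/\bar p_t}\delta_t(v)\,dv\\
&\le n_T\int_0^{KT}\min\{1,1/v\}\,dv+\sum_{t\ge2}n_t\Big(\ln\frac{\bar p_{t-1}}{\bar p_t}\Big)_+
\ \le^{(a)}\ \Lambda n_T+\frac V\kappa ,
\end{align*}
where (a) uses Lemma 4(iv). By Lemma 4(i), the first brackets add up to at most $(\Lambda+2)kC+\sum_iV(i)/\kappa$.

We now bound the second brackets. Under Drop, Lemma 4(iii) gives $\E_t[\theta_tx_t]\le\theta_tp_t\le\kappa n_t$. The sum over arms and rounds is at most $\kappa kCT$.

Under Trim, put $\bar\theta=\kappa n_T/\beta$, so that $\theta_t\le\bar\theta$ for all $t$. At most $C$ is discarded at each level. Also $v<\theta_t/p_t$ implies $v<\bar\theta KT$ and $p_t\le\min\{1,\bar\theta/v\}$. Hence
\begin{equation*}
\sum_t(\theta_ty_t-p_th_t)\le C\int_0^{\bar\theta KT}\min\{1,\bar\theta/v\}\,dv\le C\Lambda\bar\theta .
\end{equation*}
The numbers $\bar\theta$ sum over the arms to at most $\kappa KC$, and replacing $y$ by $x$ adds at most $2kC$.

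Under Probe, $\E_t[\theta_tx_t]\le\E_t[p_th_t^*]$, and Lemma 4(iii) gives
\begin{equation}\label{probe}
p_th_t\le p_th_t^*\le\kappa kC/\gamma .
\end{equation}
Since $h_t^*$ and $h_t$ differ in at most $C$ rounds, for one arm each time, the expected total is at most $\kappa kC^2/\gamma$. \done

\section{Minimax Regret}
\textbf{Theorem}: Let $\rho=1/2$ if $k=1$ and $\rho=1/3$ if $k\ge2$, and put
\begin{equation*}
\Phi=\sqrt{KT}+C\min\big\{\sqrt K,\ (T/C)^{\rho}\big\}.
\end{equation*}
The following hold with absolute constants.
\begin{itemize}
\item[(i)] $R=\Omega(\Phi)$.
\item[(ii)] $R=O(\Phi\,k\ln^4T)$ if $k=1$, or $C<\binom{K-1}{k-1}$, or $K\le(T/C)^{2/3}$.
\item[(iii)] $R^{\rm st}=\Omega(\sqrt{KT}+kC)$ and $R^{\rm st}=O(\sqrt{kKT}\ln T+kC)$.
\end{itemize}

\textbf{Proof}: (i) We always have $R\ge c_0\sqrt{KT}$. This suffices when $C\le24K$, since then $\Phi\le6\sqrt{KT}$. Otherwise let $C'=\lfloor C/4\rfloor\ge C/8\ge3F$. Apply Lemma 2 with the smaller budget $C'$ and
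\begin{equation*}
M=\big\lfloor\min\{F,(T/(4C'))^{2\rho}\}\big\rfloor\ge1 .
\end{equation*}
Since $F\ge K/2$, we get $C'\sqrt M\ge\frac{C}{16}\min\{\sqrt K,(T/C)^\rho\}$. For $k\ge2$ we also have $T/M\ge4C'\sqrt M$, so the minimum in Lemma 2 is its first term.

(ii) Fix an action $a$ and take $\vec u$ as in Lemma 3. The learner's expected loss is at most $\E\sum_{t,i}x_t(i)+k\gamma T$. By Lemma 5, $\E\sum_t\langle\vec u,\hat{\vec l}_t\rangle\le\E\sum_tl_t(a)+k$.

In an ordinary round, $p_t(i)\hat l_t(i)\le y_t(i)\le\mathbb I(i\in a_t)$. These rounds contribute at most $KT/(2\lambda)$ in expectation to the quadratic term of Lemma 3. A probe occurs with probability at most $\gamma$ and has at most one nonzero estimate. By (\ref{probe}), probes contribute at most
\begin{equation*}
\mathcal E'=\frac{\gamma T}{2\lambda\beta}\Big(\frac{\kappa kC}{\gamma}\Big)^2=\frac{\kappa^2kKC^2T}{2\lambda\gamma}.
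\end{equation*}
Put $\mathcal E'=0$ under Drop and Trim. When Lemmas 3 and 6 are added, the variation terms cancel and
\begin{equation}\label{final}
Reg_T\le(J+2)\Lambda k\lambda+\frac{KT}{2\lambda}+(\Lambda+5)kC+k\gamma T+\mathcal E+\mathcal E' .
\end{equation}
Recall that $\kappa=4J\Lambda/\lambda$ and $J,\Lambda=O(\ln T)$.

Under Drop, $\lambda=\sqrt{(K/k+C)T}$ makes (\ref{final}) at most $O\big((\sqrt{kKT}+k\sqrt{CT})\ln^2T\big)$.

Under Trim, $\lambda=\sqrt{K(T+C^2)/k}$ makes it at most $O\big((\sqrt{kKT}+C\sqrt{kK})\ln^3T\big)$.

Under Probe, take $\lambda=\max\{\sqrt{KT},C^{2/3}T^{1/3}\}$ and $\gamma=\lambda/T\le1$. From $KT\le\lambda^2$ and $C^2T\le\lambda^3$ we get $\mathcal E\le4J\Lambda k\lambda$ and $\mathcal E'\le8J^2\Lambda^2k\lambda$. So (\ref{final}) is $O(k\lambda\ln^4T)$.

For $k=1$, use the better of Drop and Trim. For $C<\binom{K-1}{k-1}$, use the better of Trim and Probe. For $K\le(T/C)^{2/3}$, use Trim.

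(iii) For the term $kC$ of the lower bound, withhold the first $C$ reports. In these rounds give loss $0$ to the arms of one uniformly random action and loss $1$ to all other arms. Afterwards set all losses to $0$. The expected regret is $kC(1-k/K)\ge kC/2$.

For the upper bound, make every round ordinary, accept only the round's own report, and use $\hat l_t=z_t/p_t$ in (\ref{tree}). Then $\E_t\hat l_t\le l_t$, and the learner's loss exceeds $\sum_t\langle\vec p_t,\hat{\vec l}_t\rangle$ by at most $kC$. Lemma 3 with $\lambda=\sqrt{KT/k}/\Lambda$ completes the proof. \done

For even $K\ge6$, $T=K^3$ and $C=K^2/4$, we have $C<\binom{K-1}2$, and the Theorem gives (\ref{example}). For $k\ge2+\log_2T$, the condition $C<\binom{K-1}{k-1}$ holds for every budget.

The lower bound needs delays that react to the learner. If the delays are fixed in advance, there is a fixed set of at most $2C$ rounds outside which a round delivers its own report and nothing else. In the exceptional rounds, the estimate $z_t/p_t$ still has conditional mean at most $1$. The upper bound in (iii) then holds without time stamps, by the same proof.

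\section{Conclusion}
Against an adaptive adversary, the guarantees of \cite{li,odeyomi} cannot be improved to those available with time stamps. Up to the factor $O(k\ln^4T)$, a late report costs $\min\{\sqrt K,(T/C)^{1/2}\}$ under single play, and $\min\{\sqrt K,(T/C)^{1/3}\}$ under multiple play with enough actions. The difference comes from the assumption in \cite{odeyomi} that the arms of one round share one delay, which lets the action certify that a report is fresh.

Three questions remain open. The first is the exact dependence on $k$. The second is the case $k\ge2$ with $C\ge\binom{K-1}{k-1}$ and $K>(T/C)^{2/3}$, where our bounds only place the exponent $\rho$ between $1/3$ and $1/2$. The third is whether the separation persists when the delays are adaptive but the losses are fixed in advance.

\end{document}
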